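# The Selection Breakdown Point of Sparse Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression estimators are used to decide which predictors matter, and their robust versions should protect this decision against outliers. The influence function suggests that they do, since it vanishes for every coefficient that is shrunk to zero. In this paper we count how many outliers it takes to make the selected model wrong. For sparse least trimmed squares (LTS) and for M-estimators with a continuous penalty, one outlier is enough. Other penalties and weights against leverage points still miss the best possible order. We then determine, with its exact constant, the largest number of outliers that any procedure can tolerate in Gaussian regression with independent predictors. Near the detection limit this number is of order $\sqrt{n\log p}$. The outliers may have arbitrary predictors and responses, and may be chosen after seeing the data. A procedure built from convex programs attains the bound, with up to $n/\mathrm{polylog}(p)$ active predictors.

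## 1 Introduction

Suppose that $n$ observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ follow a linear model in which only $k$ of the $p$ coefficients are nonzero. Write $r_i(\beta)=y_i-x_i'\beta$. When outliers are expected, the relevant predictors are commonly selected by a penalized M-estimator, which minimizes
$$\sum_{i=1}^n\rho(r_i(\beta))+J(\beta),\tag{1}$$
or by sparse LTS [Alfons et al., 2013], which minimizes
$$\sum_{i=1}^h r^2_{(i)}(\beta)+\lambda\|\beta\|_1 .\tag{2}$$
Here $r^2_{(1)}\le\dots\le r^2_{(n)}$ are the ordered squared residuals, $h<n$ and $\lambda>0$.

Öllerer et al. [2015] computed influence functions of these estimators. They found that the influence function of a coefficient shrunk to zero is identically zero, and concluded that sparseness survives small perturbations. They also suggested choosing the penalty parameter together with the tuning constant of the loss. However, the influence function does not say how small a perturbation has to be. We therefore ask how many outliers the selected model withstands, and how many it could withstand at best.

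Our main result answers the second question exactly. Let the predictors and errors be independent normal variables, and let every nonzero coefficient be at least $b$ error standard deviations in size. In the regime specified in Section 2, the largest fraction of outliers under which the true model can be found is asymptotically
$$\frac b4\,\mathbb E(|V|-c)_+,\qquad\text{where}\qquad b\sqrt{\mathbb E\min(V^2,c^2)}=\frac{\sqrt{2\log p}+\sqrt{2\log k}}{\sqrt n}$$
and $V$ is a product of two independent standard normal variables. When $b$ is of order $\sqrt{\log p/n}$, the estimators compare as follows.

| Procedure | Outliers tolerated |
|---|---|
| Sparse LTS, or (1) with a continuous penalty | $0$ |
| (1) with any penalty | $O(\log p)$ |
| (1) with any penalty and any leverage weights | $O(\sqrt n)$ |
| Optimal procedure | of order $\sqrt{n\log p}$ |

Without outliers, the sharp limit for selection is known [Genovese et al., 2012; Butucea et al., 2018]. The closest work with outliers is that of Chen et al. [2013]. They show that convex methods and an exhaustive trimmed search can miss the support, and they propose trimmed inner products. Their guarantee loses logarithmic factors and deteriorates with the norm of the coefficient vector. Gao [2020] gives the minimax Euclidean error under contamination, but thresholding on the basis of that bound needs coefficients $\sqrt k$ times larger than the detection limit. The efficient method of Liu et al. [2020] needs $n$ of order $k^2\log p$ at least. Loh [2017] and Avella-Medina and Ronchetti [2018] prove selection consistency of robust penalized estimators, without determining the largest tolerable contamination. Werner [2023] studies a breakdown point for a different event, namely that no relevant variable is selected.

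Several of our ingredients are classical. Clipped scores and least favourable pairs go back to Huber [1965], with the local theory in Rieder [1994] and the regression version in Krasker [1980]. The use of remote leverage points follows Martin et al. [1989]. Our procedure uses hard thresholding pursuit [Foucart, 2011] and spectral weights [Diakonikolas et al., 2019] followed by Huber regression [Pensia et al., 2020].

The main new difficulty arises for $k\gg\sqrt n$, where outliers can exploit the accidental sample correlations between predictors. In a related model, in which signal and noise may depend on the design, coordinatewise recovery indeed requires $n\gtrsim k^2$ [Chen et al., 2026]. We show that outliers create no such barrier. To do so we orthogonalize a clipped score, in the spirit of Zhang and Zhang [2014], with respect to the unobserved clean sample.

Section 2 defines the selection breakdown point. Section 3 bounds it for penalized estimators. Section 4 gives its optimal value and Section 5 a procedure that attains it. Section 6 discusses limitations. The proofs are collected in the appendix.

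## 2 The Selection Breakdown Point

The clean sample $Z$ consists of $n$ independent observations from
$$y=x'\beta_0+e,\qquad x\sim N(0,I_p),\quad e\sim N(0,\sigma^2),\tag{3}$$
with $x$ and $e$ independent. Let $S$ be the support of $\beta_0$. For $k\ge1$, the class $\mathcal B(k,b)$ contains all $(\beta_0,\sigma)$ with $\sigma>0$, $|S|\le k$ and $|\beta_{0j}|\ge b\sigma$ for $j\in S$. The coefficients have no upper bound.

A *selector* $\hat S$ maps a sample to a subset of $\{1,\dots,p\}$. Its *selection breakdown point* is
$$\mathrm{SBP}(\hat S,Z)=\min\Big\{\frac mn:\ \hat S(\tilde Z)\ne S\text{ for some }\tilde Z\text{ that differs from }Z\text{ in at most }m\text{ rows}\Big\},$$
with value 1 if there is no such $\tilde Z$. The selector *tolerates $m$ outliers* if $\mathrm{SBP}>m/n$ with probability tending to one, uniformly over $\mathcal B(k,b)$. An estimator defined by minimization counts as correct if a minimizer exists and every minimizer has support $S$.

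Put
$$L=\log p,\qquad t_n=\frac{\sqrt{2\log p}+\sqrt{2\log k}}{\sqrt n}.$$
The number $t_n$ is the detection limit for clean data. We let $n\to\infty$ with
$$p\ge n,\qquad b/t_n\to\kappa\in(1,\infty],\qquad (kb^2+b)L^{14}\to0.\tag{4}$$
For finite $\kappa$ and $p$ polynomial in $n$, the last condition reads $k=o(n/\log^{15}p)$. We write $\|\cdot\|$ for the Euclidean norm and $[t]_c=\max(-c,\min(t,c))$ for clipping at $c$.

## 3 The Selection Breakdown Point of Penalized Estimators

In (1), let $\rho$ be continuous, even, nondecreasing on $[0,\infty)$ and not constant, with $\rho(0)=0$. For (2), assume that no response equals zero. In both cases let $G$ denote the objective with the $n$th residual replaced by zero. The first result is deterministic.

**Proposition 3.1.**

*(a) Consider (2), or (1) with a continuous penalty $J\ge0$. For every sample and every $j$, the $n$th observation can be replaced so that every minimizer selects variable $j$. Hence $\mathrm{SBP}\le1/n$ whenever $|S|<p$.*

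*(b) Let the penalty be $\lambda\|\beta\|_1$ with $\lambda>0$, and in (1) let $\rho$ be continuously differentiable. Suppose that $G$ has a unique minimizer $\bar\beta$, and that its loss part $\ell$ is twice continuously differentiable near $\bar\beta$. Let $T$ strictly contain the support of $\bar\beta$, with $\nabla^2_{TT}\ell(\bar\beta)$ positive definite. Then the $n$th observation can be replaced so that every minimizer has support exactly $T$, with any prescribed signs on the added variables.*

For sparse LTS, the condition on $T$ says that the $h-1$ retained rows have full column rank on $T$. One outlier can thus dictate a model with up to $h-1$ variables. This does not contradict the vanishing influence function, in which the outlier is held fixed while its mass tends to zero.

The coefficients created in this way may be small. One might therefore hope that an $L_0$-penalty solves the problem, or that downweighting leverage points does. Consider
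$$\sum_{i=1}^n w(x_i)\rho(r_i(\beta))+J(\beta),\tag{5}$$
where $\rho$ is fixed, is as above, and has a bounded Lipschitz derivative. This covers the Huber and biweight losses. The bounded weight function $w\ge0$ and the penalty $J$ are arbitrary and may depend on $n$.

**Proposition 3.2.** *Assume (4) and $\sigma=1$. Suppose that the minimizer of (5) tolerates $m$ outliers. Suppose also that its norm is $O_P(b)$, uniformly over the $\beta_0$ that have a single nonzero entry, equal to $b$. Then $m=O(nb/\sqrt{\log p})$. If $w\equiv1$, then $m=O(nb^2)$.*

Both bounds are $o(nb)$. The next section shows that the order $nb$ can be reached.

## 4 The Optimal Selection Breakdown Point

Let $V$ be the product of two independent standard normal variables. It has the law of the score for a single coefficient. Define $c\ge0$ and $\varepsilon_n^*$ by
$$\mathbb E\min(V^2,c^2)=\kappa^{-2},\qquad \varepsilon_n^*=\frac b4\,\mathbb E(|V|-c)_+ .\tag{6}$$

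**Theorem 4.1.** *Assume (3) and (4), and let $0<\eta<1$.*

*(a) Every sequence of selectors satisfies*
$$\inf_{\mathcal B(k,b)}P\big(\mathrm{SBP}>(1+\eta)\varepsilon_n^*\big)\to0 .$$
*This remains true if $\sigma$ is known.*

*(b) The selector of Section 5, suitably tuned, satisfies*
$$\inf_{\mathcal B(k,b)}P\big(\mathrm{SBP}>(1-\eta)\varepsilon_n^*\big)\to1 .$$

As $\kappa\downarrow1$, the ratio $\varepsilon_n^*/b$ tends to zero, in agreement with the detection limit for clean data. For $\kappa=\infty$ we have $c=0$ and $\varepsilon^*_n=b/(2\pi)$.

Formula (6) splits the score $bV$ into two parts. The part $b[V]_c$ can be produced by chance, through the most extreme irrelevant variable and the weakest relevant one. Only the remainder $b(V-[V]_c)$ has to be supplied by outliers.

## 5 An Optimal Selector

Fix an odd, three times continuously differentiable function $\psi$ such that $\psi'$ has compact support and $\mathbb E[V\psi(V)]=1$. It plays the role of an influence function for one coefficient. Its variance is $v_\psi^2=\mathbb E\psi(V)^2$ and its gross-error sensitivity is $\gamma_\psi=\sup|\psi|$.

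Let $m=\varepsilon n$ be the number of outliers to be tolerated. Fix $0<\alpha<1$ and put
$$\omega=v_\psi\sqrt{2L/n}+2\varepsilon\gamma_\psi,\qquad \tau=(1+\alpha)\omega,\qquad \zeta=\alpha\gamma_\psi/2 .$$

We need a *robust refit* $R_U(z)$ of a response vector $z$ on a set $U$ of predictors. First find weights $w\in[0,1]^n$ with
$$\sum_i w_i\ge n-m,\qquad \sum_i w_i\,x_{iU}x_{iU}'\preceq(1+L^{-6})\,nI .\tag{7}$$
Then let $R_U(z)$ minimize $\sum_i w_i\rho_H(z_i-x_i'a)$ over the vectors $a$ supported on $U$. Here $\rho_H$ is the Huber loss with derivative $[t]_L$. If (7) is infeasible, the selector returns the empty set.

The selector has three steps.

1. *Start.* Replace each row with $\|x_i\|_\infty>3\sqrt L$ by $(0,0)$. Let $\beta^{LAD}$ minimize $n^{-1}\sum_i|r_i(\beta)|+\tau L\|\beta\|_1$. Let $\hat\sigma$ be its median absolute residual divided by $\Phi^{-1}(3/4)$, rounded down to an integer power of $1+1/L$. Divide the responses and $\beta^{LAD}$ by $\hat\sigma$ (if the median is zero, return the empty set). Put $U_0=\{j:|\beta_j^{LAD}|>\tau L\}$.

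2. *Iteration.* For $t=0,1,\dots$ put $\beta^{(t)}=R_{U_t}(y)$ and
$$U_{t+1}=\Big\{j:\ \Big|\beta_j^{(t)}+\frac1n\sum_i\psi\big(x_{ij}r_i(\beta^{(t)})\big)\Big|>\tau\Big\}.$$
Stop at $t=\lceil L\rceil$, and write $U=U_t$ and $\hat\beta=\beta^{(t)}$.

3. *Decision.* Select $j$ if $|\hat\beta_j|>\sqrt\tau$. For every other $j$ compute
$$r_i=y_i-\sum_{l\ne j}x_{il}\hat\beta_l,\qquad q_i=x_{ij}\psi'(x_{ij}r_i),\qquad \hat q_i=x_i'R_{U\setminus\{j\}}(q),$$
and select $j$ if $|T_j|>\tau$, where
$$T_j=\frac1n\sum_i\Big(\psi(x_{ij}r_i)-[\hat q_ir_i]_\zeta\Big).\tag{8}$$

The procedure solves $O(p)$ convex programs of polynomial size. Given $\psi$, $\alpha$ and $m$, it does not use $k$, $b$ or $\sigma$.

**Theorem 5.1.** *Assume (3), $p\ge n$ and $(k\tau^2+\tau)L^{14}\to0$. The selector tolerates $m$ outliers if*
$$b\ \ge\ v_\psi t_n+4\varepsilon\gamma_\psi+2\alpha\omega.\tag{9}$$

The second term in (8) has the following motivation. In the sample, the first term has a gradient of size $\sqrt{k/n}$ with respect to the other coefficients. A bound on the influence in each coordinate still lets outliers move those coefficients by $\varepsilon\sqrt k$. The resulting effect $\varepsilon k/\sqrt n$ exceeds the direct effect $\varepsilon$ once $k\gg\sqrt n$. The second term cancels this gradient. It is small for nearly all clean observations, so it can be clipped at a low level and gives the outliers almost no additional influence.

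Condition (9) also shows how to choose the threshold and the tuning constant together. The best $\psi$ is a smoothed multiple of $[\,\cdot\,]_c$, where
$$\frac{\mathbb E(|V|-c)_+}{\sqrt{\mathbb E\min(V^2,c^2)}}=\frac{4\varepsilon}{t_n}.$$
Thus $c$ is determined by the ratio of the contamination to the detection limit, and $\tau$ follows from $c$.

## 6 Conclusion

A vanishing influence function does not make variable selection robust. The usual robust sparse estimators select a wrong model after one observation is replaced. The best possible selection breakdown point is given by (6), and it is attained by a procedure that bounds the influence of an observation separately for each variable.

The results have limitations. The exact constant is derived for independent normal predictors and normal errors, and correlated designs remain open. Condition (4) keeps the lower bound $b$ on the coefficients below $1/\sqrt k$, and we made no attempt to reduce the power of the logarithm. Finally, the constants in the selector were chosen for the proof. We have not studied its behaviour in small samples.

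## APPENDIX - Proofs

We write $X_j$ for the $j$th column of the clean predictor matrix $X$, and $\mathbf 1_j$ for the $j$th unit vector. The constants $C$ and $c_0$ are positive, do not depend on $n$, and may change from line to line. "With high probability" means with probability tending to one, uniformly in the parameter.

We use the inequalities of Bernstein, Efron–Stein and Vapnik–Chervonenkis, Gaussian concentration, symmetrization and contraction in their standard forms [Boucheron et al., 2013; Vershynin, 2018].

**Proof of Proposition 3.1.** We first show that there are $g>0$ and $M_0>0$ such that, whatever the $n$th observation is,
$$|r_n(\beta)|\ge M_0\quad\Longrightarrow\quad\text{the objective at }\beta\text{ is at least }\inf G+g.\tag{10}$$
For (1), take $M_0$ with $g=\rho(M_0)>0$.

For (2), the objective is $\min(G+r_n^2,G_\infty)$, where $G_\infty$ is (2) computed from the first $n-1$ rows. At a minimizer of $G_\infty$ the $h$th smallest squared residual is positive. Otherwise a nonzero $\beta$ would fit $h$ points exactly, and shrinking it would lower the penalty to first order while raising the loss only to second order. Hence $g=\min G_\infty-\min G>0$, and (10) holds with $M_0=\sqrt g$.

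(a) By continuity there is a $\beta^*$ with $\beta_j^*\ne0$ and $G(\beta^*)<\inf G+g$. Take $y_n=M_0$ and $x_n=(M_0/\beta_j^*)\mathbf 1_j$. The objective at $\beta^*$ equals $G(\beta^*)$. Every $\beta$ with $\beta_j=0$ has $r_n=M_0$, so by (10) it is not a minimizer.

(b) Obtain $\beta^*$ from $\bar\beta$ by giving the added variables the values $\pm t$, with the prescribed signs. Put $a=\nabla\ell(\beta^*)+\lambda\,\mathrm{sign}(\beta^*)$, with $\mathrm{sign}(0)=0$. For $\beta$ and $\beta^*$ in a small fixed ball around $\bar\beta$, and $\Delta=\beta-\beta^*\neq0$, Taylor's formula gives
$$G(\beta)-G(\beta^*)-a'\Delta\ \ge\ c_0\|\Delta_T\|^2-C\|\Delta\|\,\|\Delta_{T^c}\|+\lambda\|\Delta_{T^c}\|_1>0.\tag{11}$$
Choose $t>0$ so small that $G(\beta^*)<G(\bar\beta)+g$ and that $\{G\le G(\beta^*)\}$ lies in this ball. By (11), $\beta^*$ is the only point of this set with $a'\Delta=0$. Taking $\beta=\bar\beta$ in (11) shows that $a_T\ne0$.

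Replace the $n$th observation by $(Ma,Ma'\beta^*)$ and let $\beta_M$ be any minimizer. Its objective value is at most $G(\beta^*)$. Hence $G(\beta_M)\le G(\beta^*)$, and (10) gives $|a'(\beta_M-\beta^*)|\le M_0/M$. So $\beta_M\to\beta^*$ as $M\to\infty$, and eventually $\beta_M$ has the signs of $\beta^*$ on $T$.

In case (2), $\beta_M$ minimizes $G+r_n^2$. In both cases, therefore, there is a scalar $\mu_M$ with
$$\mu_Ma-\nabla\ell(\beta_M)\in\lambda\,\partial\|\beta_M\|_1 .$$
The coordinates in $T$ give $\mu_M\to1$. The coordinates of the left side outside $T$ then tend to zero. This forces $\beta_M$ to vanish outside $T$ for large $M$. ∎

**Proof of Proposition 3.2.** Tolerating $m$ outliers implies tolerating fewer, and both bounds are $o(nb)$. We may therefore assume $m\le nb$.

Fix $j$, write $w_i=w(x_i)$, and put $f(t)=\sum_iw_i\rho(e_i-tx_{ij})$. For the responses $e+bX_j$, the estimate is with high probability of the form $t\mathbf 1_j$, with $t\ne0$ and $t=O_P(b)$. Hence
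$$J(t\mathbf 1_j)-J(0)\le f(-b)-f(t-b).$$
Now take the responses $e$, which correspond to $\beta_0=0$. The objective at $t\mathbf 1_j$ exceeds that at $0$ by at most
$$f(t)-f(0)-f(t-b)+f(-b)\le C|t|b\sum_iw_ix_{ij}^2 .$$
Deleting the $m$ rows that contribute most to $f(t)-f(0)$ raises this excess by at most $(m/n)|f(t)-f(0)|\le C|t|b\sum_iw_i|x_{ij}|$. Insert $m$ copies of any point $(x^*,y^*)$. With high probability $0$ is still the only minimizer, so
$$m\,w(x^*)\big(\rho(y^*)-\rho(y^*-tx_j^*)\big)<C|t|b\sum_iw_i(1+x_{ij}^2).\tag{12}$$
If $w\equiv1$, fix $y^*$ with $\rho(y^*)>0$ and take $x_j^*=y^*/t$. Then (12) gives $m=O(nb^2)$.

For general $w$, let $\Gamma=\sup\{w(x)\|x\|_\infty:\|x\|_\infty\le3\sqrt L\}$. Choose $x^*$ in this cube and $j$ with $w(x^*)|x_j^*|\ge\Gamma/2$. With high probability $\sqrt L\le\|x_i\|_\infty\le3\sqrt L$ for all $i$, so that $w_i\le\Gamma/\sqrt L$. Choose $y^*$ with $\rho'(y^*)\,\mathrm{sign}(tx_j^*)\ge c_0$. Since $tx_j^*\to0$ in probability, (12) gives
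$$c_0m|t|\Gamma<C|t|\,nb\,\Gamma/\sqrt L .$$
Thus $\Gamma>0$ and $m=O(nb/\sqrt L)$. ∎

**Proof of Theorem 4.1(a).** Let $\sigma=1$, and suppose that the infimum stays above $c_0$ along a subsequence. Changing one row changes SBP by at most $1/n$, so its variance is at most $1/n$. Since $\sqrt n\,\varepsilon_n^*\to\infty$, it follows that
$$P\big(\mathrm{SBP}>(1+\eta/2)\varepsilon_n^*\big)\to1\quad\text{uniformly in }\beta_0.\tag{13}$$
Passing to a further subsequence, we may assume that $k$ is bounded or tends to infinity.

*Hiding a tilt.* Let $\kappa<\infty$ and $f=\kappa[\,\cdot\,]_c$, so that $\mathbb Ef(V)^2=1$. Fix a small $\nu>0$, a parameter $\beta_0$, and a set of $N\to\infty$ variables. Put $\theta=(1-\nu)\sqrt{2\log N/n}$. Pick $j$ uniformly from the set and multiply the density of each observation by $1\pm\theta f(x_je)$, with a fixed sign. We claim that the law of the sample changes by $o(1)$ in total variation.

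The likelihood ratio is $N^{-1}\sum_j\Lambda_j$, where $\Lambda_j=\prod_i(1\pm\theta f(x_{ij}e_i))$. Given the errors, the $\Lambda_j$ are independent, and they have mean one because $f$ is odd. Under the $j$th tilted law, $\log\Lambda_j$ has mean $(1-\nu)^2(1+o(1))\log N$ and variance $O(\log N)$. Hence
$$\mathbb E\big[\Lambda_j1\{\Lambda_j>N^{1-\nu}\}\big]\to0 .$$
The average of the variables $\Lambda_j1\{\Lambda_j\le N^{1-\nu}\}$ has conditional variance at most $N^{-\nu}$. So the likelihood ratio tends to one in $L^1$, which proves the claim.

*Two close samples.* Draw a set $A$ of $k-1$ variables uniformly, and draw $j$ uniformly outside $A$. All nonzero coefficients will equal $b$.

- The sample $Z_0$ has support $A$. It is tilted at $j$ with the plus sign and $N=p-k+1$.
- The sample $Z_1$ has support $A\cup\{j\}$. It is tilted at $j$ with the minus sign and $N=k$, using its own error term. If $k$ is bounded, it is not tilted.

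Call the two tilt sizes $\theta_0$ and $\theta_1$. Then $\theta_0+\theta_1=(1-\nu+o(1))t_n$. Given $A$, the index $j$ is uniform outside $A$. Given $A\cup\{j\}$, it is uniform in that set. By the claim, (13) therefore holds for both samples.

Fix $A$ and $j$. Take the untilted model with support $A$ as reference measure, with error $e$ and $V=x_je$. An observation of $Z_0$ has density $1+\theta_0f(V)$. An observation of $Z_1$ has density
$$e^{bV-b^2x_j^2/2}\big(1-\theta_1f(V-bx_j^2)\big)=1+bV-\theta_1f(V)+o(b)\quad\text{in }L^1 .$$
Their total variation distance is
$$\tfrac b2\,\mathbb E\big|V-(1-\nu)[V]_c\big|+o(b)\le2\varepsilon_n^*+\nu b+o(b).$$
For $\kappa=\infty$ the same bound holds without any tilt.

Choose $\nu$ small and couple the two samples optimally, row by row. With high probability they differ in at most $2(1+\eta/4)n\varepsilon_n^*$ rows. A sample that takes half of these rows from each is within $(1+\eta/2)n\varepsilon_n^*$ rows of both. By (13), the selector returns both $A$ and $A\cup\{j\}$ on this sample, a contradiction. ∎

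**Preparations for Theorem 5.1.** From here on, $x_i$ and $y_i$ denote the clean data. The set $O$ contains the replaced rows, and $\tilde x_i$ are the observed predictors. All high probability events concern the clean data only. All bounds are uniform in the contamination and in $j$.

Since $\gamma_\psi\ge v_\psi\ge1$, we have $\varepsilon\le\tau$ and $\sqrt{L/n}\le\tau$. Put
$$s=\lceil L(k+1/\tau)\rceil,\qquad\delta=L^{-6},\qquad D_*=\sqrt\tau/L^2 .$$
Then $sL/n=o(L^{-13})$. Call a vector *sparse* if it has at most $3s$ nonzero entries. With high probability, $\max_{i,j}|x_{ij}|\le3\sqrt L$, and all sparse $u$ and all sets $I$ of at most $2m+1$ rows satisfy
$$\big|\,\|Xu\|^2-n\|u\|^2\big|\le\delta n\|u\|^2,\qquad\sum_{i\in I}(x_i'u)^2\le\delta n\|u\|^2,\tag{14}$$
$$\#\{i:|x_i'u|\ge\|u\|/2\}\ge n/2.\tag{15}$$

To see (14), recall that the extreme singular values of an $N\times d$ standard normal matrix lie within $\sqrt N\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$. Take a union bound over submatrices. Bound (15) follows from the Vapnik–Chervonenkis inequality, because the shatter coefficient is at most $e^{CsL}$ and $P(|N(0,1)|\ge1/2)>0.6$.

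We work on these events. In particular, Step 1 alters only rows in $O$.

**Lemma A.1 (start).** *With high probability, $\hat\sigma/\sigma=1+O(1/L)$, $|U_0\setminus S|\le Ck$ and $\|\beta_{0,S\setminus U_0}\|\le C\sigma\tau L\sqrt k$.*

*Proof.* The estimator $\beta^{LAD}$ and its residuals are scale equivariant, so we analyse them for $\sigma=1$. Put $\lambda=\tau L$ and $R=10k\lambda$. The expected increase of the absolute loss at $\beta_0+\Delta$ is
$$H(\Delta)=\sqrt{2/\pi}\,\big(\sqrt{1+\|\Delta\|^2}-1\big)\ge\tfrac14\min(\|\Delta\|^2,\|\Delta\|).$$
By symmetrization and contraction, the largest deviation of the empirical increase from $H$ on $\{\|\Delta\|_1\le R\}$ has expectation at most $CR\sqrt{L/n}=o(\lambda R)$. Contamination adds at most $6\varepsilon\sqrt LR=o(\lambda R)$. As $\lambda\sqrt k\to0$, the objective on this ball exceeds its value at $\beta_0$ by at least
$$H(\Delta)+\lambda\|\Delta\|_1-2\lambda\sqrt k\|\Delta\|-o(k\lambda^2)\ \ge\ \tfrac12H(\Delta)+\lambda\|\Delta\|_1-9k\lambda^2 .$$
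This is positive when $\|\Delta\|_1=R$. By convexity, $\Delta=\beta^{LAD}-\beta_0$ satisfies $\|\Delta\|_1\le R$, and then $\|\Delta\|\le C\lambda\sqrt k$.

Split $\Delta$ into blocks of $k$ entries of decreasing size. By (14),
$$\|X\Delta\|\le C\sqrt n\,(\|\Delta\|+\|\Delta\|_1/\sqrt k)\le C\lambda\sqrt{nk}.$$
So all but $o(n/L)$ observed residuals are within $1/L$ of the true errors. This gives the bound on $\hat\sigma$. The bounds on $U_0$ follow from those on $\Delta$. ∎

Because of the rounding, $\hat\sigma$ lies in a nonrandom set of bounded cardinality. We treat each of its values separately and intersect the resulting events. After rescaling, we may thus assume that (3) holds with a nonrandom $\sigma=1+O(1/L)$.

Let $\beta^{LS}$ be the least squares fit on $S$ from the clean data, with residual vector $r^{LS}$. For each $j$, let $P_j$ be the projection on the span of the columns in $S\setminus\{j\}$. Suppressing $j$ in the notation, put
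$$e^\circ=(I-P_j)e,\qquad q_i^\circ=x_{ij}\psi'(x_{ij}e_i^\circ),\qquad\bar q=P_jq^\circ=Xa^\circ,\qquad N_j=\frac1n\sum_i\psi(x_{ij}e_i^\circ),$$
with $a^\circ$ supported on $S\setminus\{j\}$. The vectors $e^\circ$ and $q^\circ-\bar q$ are orthogonal to the columns in $S\setminus\{j\}$. By partial regression,
$$r^{LS}=e^\circ-(\beta_j^{LS}-\beta_{0j})(I-P_j)X_j .\tag{16}$$

**Lemma A.2 (clean sample).** *With high probability, the following hold for all $j$ and all $l\ne j$.*

*(i) The quantities $\|\beta^{LS}-\beta_0\|_\infty$, $\|X'r^{LS}\|_\infty/n$, $\|a^\circ\|_\infty$, $|X_l'e^\circ|/n$ and $|X_l'(q^\circ-\bar q)|/n$ are at most $C\tau$.*

*(ii) The norms $\|r^{LS}\|_\infty$, $\|e^\circ\|_\infty$ and $\|q^\circ\|_\infty$ are at most $C\sqrt L$, and $\|\bar q\|_\infty\le C\sqrt{\delta L}$.*

*(iii) $X_j'(q^\circ-\bar q)/n=1+o(1)$.*

*(iv) $|N_j|\le v_\psi\sqrt{2L/n}+o(\tau)$. If $j\in S$, then $|N_j|\le v_\psi\sqrt{2\log k/n}+o(\tau)$.*

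*Proof.* Each entry in (i) and (ii) is a linear form in $e$ or in $q^\circ$. Given $X$, the vector $e$ is normal. Given $e$ and the columns other than $X_j$, the entries of $q^\circ$ are independent, symmetric and subgaussian, and the coefficients of the forms in $q^\circ$ are fixed. By (14), the squared norms of the coefficient vectors are $O(1/n)$ in (i), $O(\delta)$ for $\bar q_i$, and at most one otherwise. A union bound over $O(p^2)$ forms proves (i) and (ii).

With high probability $\|e-e^\circ\|\le C\sqrt{kL}$ for all $j$, since this norm is at most that of the projection of $e$ on the columns in $S$. Thus replacing $e^\circ$ by $e$ changes $X_j'q^\circ/n$ by $O(L^{3/2}\sqrt{kL/n})=o(1)$. By Bernstein's inequality, the resulting average is uniformly close to $\mathbb E[x_j^2\psi'(x_je)]$. Integration by parts in $e$ shows that this equals $\mathbb E[V\psi(V)]+o(1)=1+o(1)$. By (ii), $X_j'\bar q/n=o(1)$. This proves (iii).

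Given $e^\circ$, the terms of $N_j$ are independent, centred and bounded. The variance of the $i$th term is a bounded Lipschitz function of $e_i^\circ$. So the average variance is $v_\psi^2+o(1)$ for all $j$, with high probability. Bernstein's inequality then bounds the conditional probability of $|N_j|>t$ by $2\exp\{-nt^2/(2v_\psi^2+o(1))\}$ for $t\to0$. Union bounds over $p$ and over at most $k$ indices give (iv). ∎

Define, on the clean data,
$$\Theta_j(\beta)=\beta_j+\frac1n\sum_i\psi(x_{ij}r_i(\beta)).$$
Expanding $\psi$ with the help of (16) and Lemma A.2 gives
$$\Theta_j(\beta^{LS})=\beta_j^{LS}+N_j-(\beta_j^{LS}-\beta_{0j})(1+o(1))+O(L\tau^2)=\beta_{0j}+N_j+o(\tau).\tag{17}$$

**Lemma A.3 (contraction).** *With high probability, the Jacobian of $\Theta$ satisfies $|v'D\Theta(\beta_0+\Delta)u|\le C/L$ for all sparse unit vectors $u,v$ and all sparse $\Delta$ with $\|\Delta\|\le1/L$.*

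*Proof.* For one observation put $r=e-x'\Delta$ and $F=\sum_jv_jx_j\psi'(x_jr)$. The quantity to be bounded is $v'u$ minus the sample mean of $F\,x'u$.

For fixed $r$, the function $F$ is odd in $x$ and $C$-Lipschitz, because $\psi'(t)+t\psi''(t)$ is bounded. Given $r$, the vector $x$ is normal, with covariance at most $I$ and mean of norm at most $C|r|$. By Gaussian concentration, $F$ has a bounded subgaussian norm. Hence $F\,x'u$ has a bounded subexponential norm.

Integration by parts in $x$ gives
$$\mathbb E[F\,x'u]=\sum_ju_jv_j\,\mathbb E\big[\psi'(x_jr)+x_jr\,\psi''(x_jr)\big]-(u'\Delta)\sum_jv_j\,\mathbb E\big[x_j^2\psi''(x_jr)\big].$$
For $\Delta=0$ and $\sigma=1$, the first expectation equals $\mathbb E[x_j^2\psi'(x_je)]=1$. In general it is therefore $1+O(1/L)$. The second expectation is $O(|\Delta_j|)$, since $\psi''$ is odd and Lipschitz. So $\mathbb E[F\,x'u]=v'u+O(1/L)$.

The triples $(\Delta,u,v)$ have a net of mesh $p^{-4}$ with $e^{CsL}$ points. By Bernstein's inequality, the sample means on this net are within $C\sqrt{sL/n}=o(1/L)$ of their expectations. When $\max_{i,j}|x_{ij}|\le3\sqrt L$, the sample mean is $p^2$-Lipschitz in $(\Delta,u,v)$. This extends the bound from the net to all triples. ∎

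**Lemma A.4 (refit).** *Let $|U\setminus S|\le s$. Let $a$ be supported on $S$, and let $\xi\in\mathbb R^n$ satisfy $\|\xi\|_\infty\le L-1$. Suppose that $z_i=x_i'a+\xi_i+\pi_i$ for $i\notin O$. Put*
$$E=\|X_U'\xi\|/n+\|a_{S\setminus U}\|+\|\pi\|/\sqrt n+D_* .$$
*Then (7) is feasible. If $E=o(1)$, then $\|R_U(z)-a\|\le CE$.*

*Proof.* By (14), the indicator of the complement of $O$ satisfies (7). Let $w$ be any solution of (7), and put $w_i^c=w_i1\{i\notin O\}$. Then $\sum_i(1-w_i^c)\le2m$. For $u$ supported on $U$, (14) gives the first inequality below. The second follows by subtracting $\sum_iw_i^c(x_i'u)^2\ge(1-2\delta)n\|u\|^2$ from (7):
$$\sum_i(1-w_i^c)(x_i'u)^2\le\delta n\|u\|^2,\qquad\sum_{i\in O}w_i(\tilde x_i'u)^2\le3\delta n\|u\|^2.\tag{18}$$

After absorbing $Xa_{S\setminus U}$ into $\pi$, we may assume that $a$ is supported on $U$. The derivative of the Huber objective at $a+u$ in the direction $u$ is at least
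$$\sum_iw_i^c\big(\xi_i-[\xi_i-x_i'u]_L\big)x_i'u-\Big|\sum_iw_i^c\,\xi_i\,x_i'u\Big|-\|\pi\|\,\|Xu\|-L\sum_{i\in O}w_i|\tilde x_i'u| .$$
The first sum is at least $\sum_iw_i^c\min((x_i'u)^2,1)$. By (15), this is at least $n\|u\|^2/9$ for $\|u\|\le1$.

By (18) and the Cauchy–Schwarz inequality, the other three terms total at most
$$\big(\|X_U'\xi\|+2\sqrt n\|\pi\|+CL\sqrt{m\delta n}\big)\|u\|\le CnE\|u\|,$$
where we used $L\sqrt{\varepsilon\delta}\le D_*$. The derivative is therefore positive on a sphere of radius $CE$. By convexity, every minimizer lies inside this sphere. ∎

**Proof of Theorem 5.1.** *The margin.* Let $b_0\le C\tau$ be the right side of (9). Note that $2\varepsilon\zeta\le\alpha\omega/2$. By Lemma A.2(iv),
$$|N_j|+2\varepsilon(\gamma_\psi+\zeta)\le\tau-\alpha\omega/2+o(\tau)\qquad(j\notin S),$$
$$|\beta_{0j}|-|N_j|-2\varepsilon(\gamma_\psi+\zeta)\ge\tau+\alpha\omega/2+(|\beta_{0j}|-b_0)-o(\tau)\qquad(j\in S).$$
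Also $|\beta_{0j}|\ge b_0-o(\tau)$ for $j\in S$. Hence there is a constant $c_1>0$ such that, for every number $A$,
$$|A-\beta_{0j}-N_j|\le2\varepsilon(\gamma_\psi+\zeta)+c_1(\tau+|\beta_{0j}|)\quad\Longrightarrow\quad\big(|A|>\tau\iff j\in S\big).\tag{19}$$

*The iteration.* Measure the error of a set $U$ by
$$D(U)^2=\tau^2|U\setminus S|+\|\beta_{0,S\setminus U}\|^2 .$$
Since $|\beta_{0j}|\ge\tau$ on $S$, we have $\tau^2|U\triangle S|\le D(U)^2$. We show by induction that
$$|U_t\setminus S|\le s,\qquad D(U_t)\le C_0\tau L\sqrt k+D_* .\tag{20}$$
For $t=0$ and a suitable constant $C_0$, this is Lemma A.1.

Assume (20) for some $t$. Apply Lemma A.4 with $a=\beta^{LS}$, $\xi=r^{LS}$ and $\pi=0$. Since $X_S'r^{LS}=0$, Lemma A.2 gives
$$\|\beta^{(t)}-\beta^{LS}\|\le C\big(D(U_t)+D_*\big).\tag{21}$$
Both $\beta^{(t)}$ and $\beta^{LS}$ are within $1/L$ of $\beta_0$ and supported on $U_t\cup S$. So Lemma A.3 applies on the segment between them.

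The statistic observed in Step 2 differs from $\Theta_j(\beta^{(t)})$ by at most $2\varepsilon\gamma_\psi$. By (17) and (19), every $j\in U_{t+1}\triangle S$ satisfies
$$|\Theta_j(\beta^{(t)})-\Theta_j(\beta^{LS})|\ge\tfrac{c_1}2(\tau+|\beta_{0j}|).$$
For any set $K$ of at most $s$ such indices, Lemma A.3 and (21) yield
$$\Big(\sum_{j\in K}(\tau+|\beta_{0j}|)^2\Big)^{1/2}\le\frac CL\big(D(U_t)+D_*\big).$$
By (20), the right side is $o(\tau\sqrt s)$. So there are fewer than $s$ such indices, and we may let $K$ contain all of them. For large $n$ this gives
$$D(U_{t+1})\le\tfrac12D(U_t)+\tfrac14D_*,$$
which completes the induction. Since $2^{-L}=o(D_*)$, the final set and estimate satisfy
$$\tau\sqrt{|U\triangle S|}\le D(U)\le D_*,\qquad\|\hat\beta-\beta^{LS}\|\le CD_* .\tag{22}$$

*The decision.* If $|\hat\beta_j|>\sqrt\tau$, then $j\in S$ by (22). Otherwise $|\beta_{0j}|\le2\sqrt\tau$. Put $D_j=|\beta_{0j}|+D_*$.

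Keep the fitted coefficient vectors of Step 3, but evaluate $r_i$, $q_i$ and $\hat q_i$ at the clean observations. This affects only the rows in $O$, and changes $T_j$ by at most $2\varepsilon(\gamma_\psi+\zeta)$. By (16) and (22),
$$r=e^\circ+d,\qquad d=\beta_{0j}X_j+Xg,\qquad\|g\|\le CD_*+C\tau\le CD_*,$$
where $g$ is supported on $(U\cup S)\setminus\{j\}$. In particular $\|d\|\le C\sqrt nD_j$.

Apply Lemma A.4 to the set $U\setminus\{j\}$, with $a=a^\circ$, $\xi=q^\circ-\bar q$ and $\pi=q-q^\circ$. Here $|\pi_i|\le CL|d_i|$. The first two terms of $E$ are at most $C\tau\sqrt{|U\triangle S|}\le CD_*$. Thus
$$\hat q=\bar q+Xu,\qquad\|u\|\le CLD_j,$$
where $u$ is also supported on $(U\cup S)\setminus\{j\}$.

Write $\hat q_ir_i=\bar q_ie_i^\circ+A_i+B_i$, with $A_i=\bar q_id_i+e_i^\circ x_i'u$ and $B_i=d_ix_i'u$. By Lemma A.2(ii), $|\bar q_ie_i^\circ|\le\zeta/2$. Clipping therefore changes $\hat q_ir_i$ by at most
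$$(|A_i|-\zeta/2)_++|B_i|\le A_i^2/(2\zeta)+|B_i| .$$
Expanding $\psi$ as well, the $i$th term of (8) equals
$$\psi(x_{ij}e_i^\circ)-\bar q_ie_i^\circ+(q_i^\circ-\bar q_i)d_i-e_i^\circ x_i'u+O\big(Ld_i^2+L(x_i'u)^2\big).$$

We average the five terms over $i$.

- The first gives $N_j$.
- The second gives $0$, because $\bar q$ and $e^\circ$ are orthogonal.
- In the third, the part $\beta_{0j}X_j$ of $d$ gives $\beta_{0j}(1+o(1))$, by Lemma A.2(iii). In the part $Xg$ only the columns in $U\setminus S$ contribute. They give at most $C\tau\sqrt{|U\setminus S|}\,\|g\|\le CD_*^2$ in absolute value.
- For the same reason, the fourth gives at most $CD_*\|u\|\le CLD_j^2$ in absolute value.
- By (14), the remainder is $O(L^3D_j^2)$.

Finally,
$$L^3D_j^2\le4L^3\sqrt\tau\,|\beta_{0j}|+2\tau/L=o(\tau+|\beta_{0j}|).$$
The observed statistic therefore satisfies
$$|T_j-\beta_{0j}-N_j|\le2\varepsilon(\gamma_\psi+\zeta)+o(\tau+|\beta_{0j}|).$$
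By (19), variable $j$ is selected if and only if $j\in S$. ∎

**Proof of Theorem 4.1(b).** Take $m=\lceil(1-\eta)n\varepsilon_n^*\rceil$. First let $\kappa<\infty$. Put $\psi_c=[\,\cdot\,]_c/K_c$, where
$$K_c=\mathbb E\big[V[V]_c\big]=\kappa^{-2}+c\,\mathbb E(|V|-c)_+ .$$
By (6),
$$\frac{v_{\psi_c}t_n+4\varepsilon\gamma_{\psi_c}}{b}\ \to\ \frac{\kappa^{-2}+(1-\eta)\,c\,\mathbb E(|V|-c)_+}{K_c}<1 .$$
If $\kappa=\infty$, use $\psi_{c'}=[\,\cdot\,]_{c'}/\mathbb E[V[V]_{c'}]$ with a small fixed $c'>0$. Then $t_n=o(b)$, and $\gamma_{\psi_{c'}}\to1/\mathbb E|V|$ as $c'\to0$. So the limit is again below one.

The strict inequality persists when we replace the clipped function by a uniformly close, normalized, smooth function as required in Section 5. Hence (9) holds for a small fixed $\alpha$ and all large $n$. Since then $\tau\le b$, the growth condition of Theorem 5.1 follows from (4). ∎
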